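# Exponentially many rank changes in Bregman iteration and continuation for matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Goldfarb and Chen solve nuclear norm minimization through a sequence of regularized subproblems, generated either by continuation or by Bregman iteration. We study how often the rank can change along these sequences when the subproblems are solved exactly. For $16\le r\le n/2$ we construct an $n\times n$ matrix completion problem with a unique solution of rank $r$, on which both the Bregman iterates and the continuation path alternate between ranks $r$ and $r+1$ at least $2^{cnr/\log r}$ times. For general measurements the factor $\log r$ can be dropped. We also prove that a continuation path crosses between rank at most $r$ and rank above $r$ at most $2^{Cnr}$ times. Thus the worst case for continuation in matrix completion is $2^{\Theta(n)}$ at every fixed rank $r\ge16$. The examples are adversarial and very badly scaled. The construction also gives planar spectrahedral shadows of size $m$ with $2^{\Omega(m^2)}$ vertices, which answers a question of Fawzi and Safey El Din.

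**Keywords** Matrix Completion · Nuclear Norm Minimization · Bregman Iteration · Continuation · Lower Bounds

**AMS subject classification.** 65K05, 90C22, 90C25, 90C31

## 1 Introduction

The nuclear norm minimization problem is
$$\min\ \|X\|_*\quad\text{s.t.}\quad \mathcal A(X)=b,\tag{1.1}$$
where $X\in\mathbb R^{n\times n}$ and $\mathcal A$ is linear. In *matrix completion*, $\mathcal A(X)$ lists the entries of $X$ in a set $\Omega$. Ma, Goldfarb and Chen [8] approach (1.1) through the problem
$$\min\ \mu\|X\|_*+\tfrac12\|\mathcal A(X)-b\|_2^2,\tag{1.2}$$
for which they give a convergent fixed point iteration. They place it inside one of two outer loops. *Continuation* solves (1.2) for decreasing values of $\mu$. The *Bregman iteration* keeps $\mu$ fixed, starts from $b^0=0$ and $X^0=0$, and sets
$$b^{k+1}=b+b^k-\mathcal A(X^k),\qquad X^{k+1}\in\arg\min_X\ \mu\|X\|_*+\tfrac12\|\mathcal A(X)-b^{k+1}\|_2^2.\tag{1.3}$$

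Fast implementations, such as the algorithm FPCA of [8], carry a rank estimate from one step to the next. One would therefore like a theorem saying that the rank changes only a few times in the outer loop, at least for matrix completion problems whose low-rank solution is recovered exactly. We show that there is no such theorem.

### 1.1 Comparison with $\ell_1$ minimization

For the $\ell_1$ analogue of (1.2) in $n$ variables, Mairal and Yu [9] showed that the solution path has $(3^n+1)/2$ pieces in the worst case. Gärtner, Jaggi and Maria [5] had earlier found exponential paths for support vector machines. Applied to diagonal matrices, the example of [9] gives the best published lower bound on rank changes that we know.

That example needs both large supports and measurements that mix coordinates. Each sign pattern occupies an interval of values of $\mu$, so at most $(2n+1)^r$ pieces have $r$ or fewer nonzeros. If the measurements sample coordinates, both outer loops reduce to soft thresholding and the support can only grow. For matrices, we shall see that exponential behavior survives both restrictions at once.

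### 1.2 Rank changes for the nuclear norm

Let $16\le r\le n/2$. Theorem 1 gives a completion problem with a unique solution of rank $r$ on which both outer loops alternate between ranks $r$ and $r+1$ at least
$$\max\{2^{\lfloor(n-r-4)/6\rfloor},\ 2^{cnr/\log r}\}$$
times. For general maps with $\mathcal A\mathcal A^*=I$, the count is $2^{cnr}$. Theorem 2 gives the upper bound $2^{Cnr}$ for continuation. The exponent is thus of the order of the dimension $r(2n-r)$ of the set of rank-$r$ matrices, up to a factor $\log r$ in the completion case.

Hauenstein et al. [7] proved that a parametric semidefinite program has finitely many transition points. Mishra et al. [10] compute nuclear norm paths by fixed-rank optimization and rank-one updates. Giesen, Jaggi and Laue [6] approximate such paths in objective value with few pieces, which is compatible with our bounds on exact ranks. Fawzi and Safey El Din [4] showed that a convex body with a semidefinite lift of size $m$ has at most $2^{m^2}$ vertices, and asked whether $2^{\Omega(m^2)}$ can occur. Theorem 3 shows that it can.

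Our construction borrows several ideas. Repeated squaring in semidefinite programs goes back to Khachiyan (see [11]). The index pattern in Lemma 2 comes from Strassen's degeneration of matrix multiplication to independent products [13]. Lemma 3 uses perfect shuffle routing [12], and the dual matrices of Section 4 resemble the stresses of rigidity theory [3]. We treat (1.3) as a multiplier method, as in [14].

### 1.3 Outline and notation

**Outline.** Section 2 encodes repeated squaring in the entries of a Gram matrix. Section 3 shows that the solutions oscillate. Section 4 turns them into solutions of a semidefinite completion problem. Sections 5 and 6 prove the lower and upper bounds. Section 7 treats vertices, and Section 8 concludes.

**Notation.** We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|G\|_2$ for the operator norm. Recall that $G\in\partial\|X\|_*$ if and only if $\|G\|_2\le1$ and $\langle G,X\rangle=\|X\|_*$. In that case $Gv=u$ for each singular pair $(u,v)$ of $X$ with positive singular value. Hence, for symmetric $G$ with eigenvalues in $(-1,1]$,
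$$G\in\partial\|X\|_*\iff X\succeq0\ \text{ and }\ (I-G)X=0.\tag{1.4}$$

## 2 Quadratic systems in Gram form

**Definition 1 (Gram system).** A Gram system of size $d\times s$ consists of:

- a matrix $Q_0\in\mathbb R^{d\times s}$ with no zero column;
- a subspace $\mathcal F\subset\mathbb R^{d\times s}$ whose members vanish wherever $Q_0$ is nonzero;
- a 3-colorable graph on the columns, with edge set $E$.

For $Z\in\mathcal F$ we put $Q=Q_0+Z$ and
$$\Phi(Z)=\big((Q^\top Q-Q_0^\top Q_0)_{ab}\big)_{ab\in E}.$$
The system is *entrywise* if $\mathcal F$ is spanned by matrix units.

**Definition 2 (Module).** A Gram system is a module of depth $\ell\ge1$ if $\dim\mathcal F=|E|+1$ and the following hold. All but $\ell$ components of $\Phi$ are linear. Their common kernel has linear coordinates $z_0,\dots,z_\ell$, and on this kernel the other components are
$$z_t^2-z_{t+1}+\rho_t(z),\qquad 0\le t<\ell,\tag{2.1}$$
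where $\rho_t$ is a sum of at most $\ell$ monomials $z_iz_j$ with $\max(i,j)>t$. Finally, $z_0$ and $z_\ell$ are entries of $Z$, called the *input* and the *output*.

**Lemma 1.** *There is an entrywise module of size $3\times3$ and depth 1.*

*Proof.* Let $E$ be the triangle, and let
$$Q=\begin{pmatrix}z&z'&1\\-1&-1&u\\-1&w&0\end{pmatrix},$$
with $z,z',u,w$ free. The components of $\Phi$ are $z-u$, $z'-u$ and $zz'-w$. The input is $z$ and the output is $w$. ∎

A single matrix product can perform quadratically many squarings.

**Lemma 2.** *For $h\ge2$ there is a module of depth $h^2$ and size $d\times s$ with $s\le d=O(h)$.*

*Proof.* Call an integer pair $(x,y)$ a *gate* if $0\le y<h$ and $0\le x-y<h$. Give it the number $t=(x-y)h+y$. For $q\ge3h$, define matrices indexed by $\{0,\dots,q-1\}$ by
$$A_{x,x+y}=B_{x+y,y}=z_t,\qquad C_{xy}=z_{t+1}$$
for each gate, with all other entries zero.

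A nonzero term of $(AB)_{xy}$ is the product of the variables of two gates $(x,y+j)$ and $(x+j,y)$. If $j\ne0$, one of them has a larger coordinate difference than $(x,y)$, and hence a larger number. There are at most $h$ possible values of $j$. So at gate $t$,
$$(AB)_{xy}=z_t^2+\rho_t(z),\tag{2.2}$$
with $\rho_t$ as in Definition 2. Now take $q=3h$ and
$$Q=\begin{pmatrix}A^\top&B\\C^\top&-I\\\mathbf 1^\top&0\end{pmatrix},$$
with $\mathcal F$ parametrized by $z$. For each gate $(x,y)$, join column $x$ of the left half to column $y$ of the right half. The corresponding component of $\Phi$ is $(AB-C)_{xy}$. ∎

This module is not entrywise, because each variable occurs in several places. To obtain a completion problem, we must copy the variables using Gram equations alone.

**Lemma 3.** *For $h\ge2$ there is an entrywise module of depth $\ell=h^2$ and size $d\times d$ with $d=O(h\sqrt{\log h})$.*

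*Proof.* **Step 1: routing.** Let $\kappa$ be least with $q:=2^\kappa-1\ge3h$. Put $w=\lceil\sqrt{3\kappa+2}\,\rceil$ and $\mathcal I=\mathbb Z_q\times\mathbb Z_w$. A *cell* $((x,a),(y,b))\in\mathcal I^2$ has *position* $(x,y)$ and lies in *layer* $a+wb$, where $0\le a,b<w$. Let $\Gamma$ consist of the permutations
$$(x,a)\mapsto(\lambda x+\beta,\ a+e),\qquad\lambda\in\{1,2\},\quad\beta\in\{0,1,1-h,2-h\},\quad e\in\{0,1\}.$$
A *move* applies a member of $\Gamma$ to each index of a cell. There are $K\le256$ moves. The two values of $e$ can always be chosen to advance a cell to the next layer.

Let $g\in\{0,\dots,q-1\}$. Perform $\kappa$ steps $y\mapsto2y+\beta$, where $\beta$ runs through the binary digits of $g$, most significant first. This sends $y$ to $2^\kappa y+g=y+g$ in $\mathbb Z_q$. If $g$ depends only on the unchanged coordinate $x$, every step is injective on positions. The same holds with the coordinates exchanged.

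Start a path at the position of each gate in layer 1, and apply this procedure three times:
$$(x,y)\to(x,x+y)\to(x,y)\to(x+y,y).$$
The resulting paths are disjoint and end in layer $3\kappa+1$.

Gate $t+1$ is the translate of gate $t$ by $(1,1)$ or by $(2-h,1-h)$. We may therefore prepend to path $t+1$ the cell of layer 0 at the position of gate $t$. Let path $\ell$ be the single cell of layer 0 at the position of gate $\ell-1$. Write $\mathcal C$ for the union of the $\ell+1$ paths.

Let $W\in\mathbb R^{\mathcal I\times\mathcal I}$ be supported on $\mathcal C$. Partition the noninitial cells of the paths into sets $E_1,\dots,E_K$ according to the move used to reach them. For suitable permutation matrices $L_k,R_k$, the matrix $W$ is constant on each path if and only if
$$L_kWR_k-W=0\ \text{ on }E_k,\qquad1\le k\le K.\tag{2.3}$$
If its value on path $t$ is $z_t$, then layers $\kappa+1$ and $3\kappa+1$ contain the matrices $A$ and $B$ of Lemma 2. Hence there are constant block selection matrices $L_{K+1},R_{K+1},R_{K+2}$ such that layer 0 of $(L_{K+1}WR_{K+1})(WR_{K+2})$ is $AB$.

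**Step 2: Gram form.** Put $L_0=R_0=I$ and $E_0=E_{K+1}=\mathcal I^2$. Let $E_{K+2}$ be the $\ell$ cells of $\mathcal C$ in layer 0. The free entries are those of $W$ on $\mathcal C$, and all entries of further matrices $W',V,U_0,\dots,U_{K+2}$. Let $Q=(F_1^\top\ \ F_2)$, where
$$F_1=\begin{pmatrix}W&0&-I&\cdots&-I&-I\\0&W'&L_0&\cdots&L_{K+1}&V\end{pmatrix},\qquad
F_2=\begin{pmatrix}R_0&\cdots&R_K&R_{K+1}&R_{K+2}\\-I&\cdots&-I&0&-I\\U_0&&&&\\&\ddots&&&\\&&U_K&&\\&&&U_{K+1}&\\&&&-I&U_{K+2}\end{pmatrix}.$$
Every column of $Q$ contains a nonzero constant. Up to an additive constant, the first block row of $F_1F_2$ has blocks $WR_k-U_k$. The second has blocks
$$L_kU_k-W'\quad(0\le k\le K),\qquad L_{K+1}U_{K+1}-V,\qquad VU_{K+2}-W'.$$
Let $E$ consist of all entries of the first block row and the entries $E_k$ in block $k$ of the second. This graph is bipartite.

The linear equations say that $U_k=WR_k$, $W'=W$ and $V=L_{K+1}WR_{K+1}$, and that (2.3) holds. By (2.2), the remaining $\ell$ components are then (2.1). Finally,
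$$|E|=(K+5)|\mathcal I|^2+(|\mathcal C|-\ell-1)+\ell=\dim\mathcal F-1,$$
and $Q$ is square of order $(K+5)qw=O(h\sqrt{\log h})$. ∎

## 3 Oscillating solutions

We now connect many modules in series while keeping the number of rows fixed. This is what keeps the rank low.

**Lemma 4.** *Given a module of size $d\times s$ and depth $\ell$, and an integer $m\ge1$, put $N=m\ell$. There is a Gram system of size $4d\times(ms+2)$, entrywise if the module is, with the following properties.*

*(a) The derivative $D\Phi(0):\mathcal F\to\mathbb R^E$ is invertible.*

*(b) Some column $o$ lies on exactly one edge $oo'$. This column of $Q$ contains a constant 1, a variable $\zeta$ in a row $i_*$, and zeros. The matrix unit at $(i_*,o)$ lies in $\mathcal F$, and $(Q_0)_{i_*o'}=-1$.*

*(c) There is an edge $a_0a_1$ not containing $o$ with the following property. For every $\varepsilon>0$ there are $\alpha,\zeta_*\in(0,\varepsilon)$ and an analytic curve $Z(\theta)\in\mathcal F$, $|\theta|\le\alpha$, such that:*

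- *$\|Z(\theta)\|_F\le\varepsilon$;*
- *$\Phi_{a_0a_1}(Z(\theta))=\theta$, and the other components of $\Phi(Z(\theta))$ are constant;*
- *each of the functions $\zeta(\theta)\pm\zeta_*$ has at least $2^N$ simple zeros in $(-\alpha,\alpha)$.*

*Proof.* Place $m$ copies of the module on disjoint rows and columns, labelled $1,\dots,m$. Add one row and one column $o$ with label $m+1$. At their intersection put a free entry $\zeta$, regarded as the input of copy $m+1$.

Suppose the output of copy $j$ is at $(i,a)$ and the input of copy $j+1$ is at $(i',b)$. Set $(Q_0)_{ib}=1$ and $(Q_0)_{i'a}=-1$, and add the edge $ab$. Then $\Phi_{ab}=Z_{ia}-Z_{i'b}$. Lastly, if the input of copy 1 is at $(i,a_1)$, add a column $a_0$ with label 0 and a single 1 in row $i$, together with the edge $a_0a_1$. The old components of $\Phi$ are unchanged. The new edges are bridges, so the graph is still 3-colorable.

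A column with label $j$ uses only rows with labels $j-1,j,j+1$. So the two columns of an edge use at most four consecutive labels. Number the rows within each label, and add together rows that have the same number and labels congruent modulo 4. This leaves $\Phi$ unchanged and merges no two positions used by one column. There are now at most $4d$ rows, and (b) holds.

We have $\dim\mathcal F=|E|$. The common kernel of the linear components other than $\Phi_{a_0a_1}$ has coordinates $z_0,\dots,z_N$. On it, $\Phi_{a_0a_1}=z_0$ and $\zeta=z_N$, and the nonlinear components are (2.1) for $0\le t<N$. Thus $D\Phi(0)$ is injective, which proves (a).

For (c), take $0<\alpha_0\le1/(4N)$, and put $\alpha_{t+1}=\alpha_t^2/4$ and $\alpha=2\alpha_0$. Prescribe the value $\theta$ for $\Phi_{a_0a_1}$, the value $\alpha_t^2$ for the $t$-th nonlinear component, and zero for the others. When $\alpha_0$ is small, the inverse function theorem gives an analytic solution $Z(\theta)$ of norm at most $\varepsilon$. It is the only solution in a neighborhood of 0 that does not depend on $\alpha_0$.

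On the box $|z_t|\le2\alpha_t$ we have $|\rho_t|\le4N\alpha_0\alpha_{t+1}\le\alpha_{t+1}$, so $|z_{t+1}-\rho_t|\le\frac34\alpha_t^2$. Fix $z_N\in[-\alpha_N,\alpha_N]$ and signs $\varsigma_0,\dots,\varsigma_{N-1}$. The map
$$z_t\mapsto\varsigma_t\sqrt{\alpha_t^2+z_{t+1}-\rho_t(z)},\qquad0\le t<N,$$
is continuous and sends the box into its interior. By Brouwer's theorem it has a fixed point, and this point solves our equations with $\theta=z_0$.

Different sign vectors give different solutions. By local uniqueness they give different values of $\theta$. Hence $\zeta(\theta)$ takes every value in $[-\alpha_N,\alpha_N]$ at least $2^N$ times. Being analytic and nonconstant, it has finitely many critical values on $[-\alpha,\alpha]$. Choose $\zeta_*\in(0,\alpha_N)$ so that neither of $\pm\zeta_*$ is critical. ∎

## 4 A semidefinite completion problem

Fix a system from Lemma 4, possibly with zero rows appended. In this section its size is denoted by $(r-4)\times s$, and $n=r+2s$. Let $\chi$ be a proper 3-coloring of its columns. Take $\varepsilon$ small and $Q=Q_0+Z(\theta)$. Call $\theta\in(-\alpha,\alpha)$ *regular* if $\zeta(\theta)^2\ne\zeta_*^2$.

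Put $\pi=1/(1-\theta)$. Let $\iota_a=1$ for $a\in\{a_0,a_1\}$ and $\iota_a=0$ otherwise. Define
$$p_a=\iota_a/\pi+\sum_iQ_{ia}^2,\qquad p_a^0=\iota_a+\sum_i(Q_0)_{ia}^2>0.$$
For $a\ne o$ set
$$\xi_a=1+p_a^0,\qquad\gamma_a=1+p_a^0/2,\qquad y_a=\sqrt{\xi_a-p_a},\qquad\omega_a=0.$$
For the column $o$ set
$$\xi_o=2+\zeta_*^2,\qquad\gamma_o=1,\qquad y_o=\min\Big\{1,\sqrt{1+\zeta_*^2-\zeta^2}\Big\},\qquad\omega_o=\sqrt{\max\{\zeta_*^2-\zeta^2,0\}}.$$
For every $a$, put $\beta_a=(\gamma_a-y_a)/(\xi_a-y_a^2)$.

Choose mutually orthogonal vectors $e_0,\dots,e_{r-4},f_1,f_2,f_3,g$, all of unit length except that $\|e_0\|^2=\pi$. The $r$ vectors other than $g$ form the *frame*. Define
$$q_a=\frac{\iota_a}{\pi}e_0+\sum_{i\ge1}Q_{ia}e_i+y_af_{\chi(a)}+\omega_ag,\qquad t_a=\beta_aq_a+(1-\beta_ay_a)f_{\chi(a)}.\tag{4.1}$$
Let $Y(\theta)$ be the $n\times n$ Gram matrix of the frame, the $q_a$ and the $t_a$. Then
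$$\operatorname{rank}Y(\theta)=\begin{cases}r,&\zeta^2>\zeta_*^2,\\r+1,&\zeta^2<\zeta_*^2.\end{cases}\tag{4.2}$$

We observe the following data and their transposes.

| Observed quantity | Value in $Y(\theta)$ |
|---|---|
| the frame block | $\mathrm{Diag}(\pi,1,\dots,1)$ |
| $\langle e_0,q_a\rangle$ | $\iota_a$ |
| the projection of $(\langle e_i,q_a\rangle)_{i\ge1,a}$ onto $\mathcal F^\perp$ | $Q_0$ |
| $\langle f_j,q_a\rangle$ for $j\ne\chi(a)$ | $0$ |
| $\langle q_a,q_a\rangle$ | $\xi_a$ |
| $\langle q_a,q_b\rangle$ for $ab\in E$ | $(Q^\top Q)_{ab}+\iota_a\iota_b(1-\theta)$ |
| $\langle t_a,q_a\rangle$ and $\langle t_a,f_{\chi(a)}\rangle$ | $\gamma_a$ and $1$ |

By Lemma 4(c), *the only observed value that depends on $\theta$ is $\pi$.*

Let $\mathcal L\subset\mathbb R^{n\times n}$ be the span of these measurements, and let $\mathcal P$ be the orthogonal projection onto $\mathcal L$. For an entrywise system, $\mathcal L$ consists of all matrices supported on a symmetric set $\Omega$.

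Let $0$ be the index of $e_0$, let $T$ be the set of indices of the $t_a$, and let $J$ contain all other indices. Write $I=I_0+I_J+I_T$ for the corresponding diagonal projections. Note that $I_0,I_J\in\mathcal L$, and that members of $\mathcal L$ vanish on $T\times T$, $\{0\}\times T$ and $T\times\{0\}$.

The next lemma says that $Y(\theta)$ is the positive semidefinite completion minimizing $\langle I_T,Y\rangle$, and that it has a unique, strictly complementary dual solution.

**Lemma 5.** *If $\varepsilon$ is small enough, the following hold for all regular $\theta$.*

*(a) Exactly one symmetric matrix $S=S(\theta)$ satisfies $S-I_T\in\mathcal L$ and $SY(\theta)=0$. It is positive semidefinite, and its range is $\ker Y(\theta)$.*

*(b) If $Y\succeq0$, $\mathcal PY=\mathcal PY(\theta)$ and $S(\theta)Y=0$, then $Y=Y(\theta)$.*

*(c) There is $Y^\circ\succ0$ with $\mathcal PY^\circ=\mathcal PY(\theta)$.*

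*(d) The function $\sigma(\theta):=S(\theta)_{00}$ is strictly decreasing on the regular values.*

*Proof.* (a) Write $[x]\in\mathbb R^n$ for the coordinate vector of the index of $x$, and put
$$u_a=[q_a]-\frac{\iota_a}{\pi}[e_0]-\sum_iQ_{ia}[e_i]-y_a[f_{\chi(a)}],\qquad v_a=[t_a]-\beta_a[q_a]-(1-\beta_ay_a)[f_{\chi(a)}].$$
These vectors form a basis of $\ker Y(\theta)$, except that $u_o$ is omitted when $\omega_o>0$. Expand $S$ in products of the basis vectors.

The condition on the $T\times T$ block says that the coefficient of $v_av_b^\top$ is 1 for $a=b$ and 0 otherwise. Column $t_a$ of $S$ is then $v_a$ plus a combination of the $u_b$, and it must be supported on $t_a,q_a,f_{\chi(a)}$. Its $q_b$ entries exclude $u_b$ for $b\ne a$. Its $e_i$ entries exclude $u_a$, since column $a$ of $Q$ is nonzero. Hence
$$S=\sum_av_av_a^\top+\sum_{a,b}\Lambda_{ab}u_au_b^\top,$$
where $\Lambda$ is symmetric and its row $o$ must vanish if $\omega_o>0$.

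Three conditions remain. The block of the $q_a$ requires $\Lambda$ to be supported on $E$ and the diagonal. Since $\chi$ is proper, the entry $(q_a,f_{\chi(a)})$ then requires
$$\Lambda_{aa}=\beta_a(1-\beta_ay_a)/y_a.$$
Finally, we need $Q\Lambda\perp\mathcal F$. As $Q_0$ and $\mathcal F$ have disjoint supports, this reads
$$\sum_{ab\in E}\Lambda_{ab}\,(D\Phi(Z)Z')_{ab}+\sum_{i,a}\Lambda_{aa}Z_{ia}Z'_{ia}=0\qquad\text{for all }Z'\in\mathcal F.$$
By Lemma 4(a), this has a unique solution for the off-diagonal entries, and they are $O(\varepsilon)$. Taking for $Z'$ the matrix unit at $(i_*,o)$ gives $\Lambda_{oo'}=\zeta\Lambda_{oo}$.

As $\varepsilon\to0$ we have $y_a\to1$ and $\beta_o\to0$, while $\beta_a\to\frac12$ and $\Lambda_{aa}\to\frac14$ for $a\ne o$. There are two cases.

**Case 1:** $\zeta^2<\zeta_*^2$. Then $\beta_o=0$, so row $o$ of $\Lambda$ vanishes as required. The rest of $\Lambda$ is positive definite.

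**Case 2:** $\zeta^2>\zeta_*^2$. Then $\Lambda_{oo}>0$, and the Schur complement of this entry tends to $\frac14I$. Hence $\Lambda\succ0$.

(b) Gram vectors for $Y$ satisfy the same linear relations as those for $Y(\theta)$. In Case 2 they are all fixed combinations of the frame, whose Gram matrix is observed.

In Case 1 this holds for all of them except $q_o$. The norm of $q_o$ is observed, and so are its inner products with the frame vectors other than $f_{\chi(o)}$ and $e_{i_*}$. The first of these two inner products is determined because $t_o=f_{\chi(o)}$. The second is determined by $\langle q_o,q_{o'}\rangle$, since $e_{i_*}$ has coefficient $-1$ in $q_{o'}$.

(c) In (4.1), halve each $y_a$ and restore the norm of $q_a$ using a new orthogonal direction for each $a$. Recompute $\beta_a$ and $t_a$ from their formulas, and add another new orthogonal vector to each $t_a$. The resulting vectors are independent and have the same observed data.

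(d) Let primes refer to a second regular value $\theta'\ne\theta$. Since $S-S'\in\mathcal L$,
$$(\sigma-\sigma')(\pi-\pi')=\langle S-S',Y-Y'\rangle=-\langle S,Y'\rangle-\langle S',Y\rangle.$$
The vector $u_{a_0}$ lies in the range of $S$, and $(Y'u_{a_0})_0=1-\pi'/\pi\ne0$. So the right side is negative. ∎

## 5 Lower bounds for Bregman iteration and continuation

Put $\nu=2^N$. The function $\zeta^2-\zeta_*^2$ has at least $2\nu\ge\nu+2$ simple zeros. By (4.2), we can choose regular values
$$\theta_0<\dots<\theta_\nu<\bar\theta$$
such that the ranks of the $Y(\theta_j)$ alternate between $r$ and $r+1$, and $Y(\bar\theta)$ has rank $r$.

We now rescale the problem so that (1.2) enforces every observation almost exactly, except the one at $(0,0)$. For small $\delta>0$ put
$$D=I_0+\delta^{-20}I_J+\delta I_T,\qquad X(\theta)=DY(\theta)D,\qquad G(\theta)=I-\delta^2D^{-1}S(\theta)D^{-1}.$$
The map $X\mapsto DXD$ commutes with $\mathcal P$, because $\mathcal P$ acts entrywise outside $J\times J$. Thus $G(\theta)\in\mathcal L$. For fixed regular $\theta$ we have $0\preceq I-G(\theta)\to I_T$ as $\delta\to0$. By (1.4), $G(\theta)\in\partial\|X(\theta)\|_*$ for small $\delta$.

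Our target matrix is $M=X(\bar\theta)$. Call a pair $(X,G)$ *admissible* if
$$G=G^\top\in\mathcal L\cap\partial\|X\|_*\qquad\text{and}\qquad\|\mathcal P(X-M)\|_F\le\delta^{-7}.$$
Write $\hat\sigma(G)=\delta^{-2}(1-G_{00})$. Constants in the estimates below may depend on the data of Section 4, but not on $\delta$ or on the pair.

**Lemma 6.** *Admissible pairs have the following properties as $\delta\to0$.*

*(a) $G=I_J+G_{00}I_0+O(\delta^{12})$.*

*(b) For each fixed regular $\theta'$, with $\pi'=1/(1-\theta')$,*
$$(\hat\sigma(G)-\sigma(\theta'))\,(X_{00}-\pi')\le O(\delta^3).$$

*(c) If $\theta$ is regular and $\hat\sigma(G)\to\sigma(\theta)$, then eventually $X\succeq0$ and $\operatorname{rank}X=\operatorname{rank}Y(\theta)$.*

*Proof.* (a) Put $H=I-G\succeq0$. Take $Y^\circ$ from Lemma 5(c) at $\bar\theta$, and let $X^\circ=DY^\circ D$. We have $\langle G-I_J,X\rangle\ge0$ and $G-I_J\in\mathcal L$, so $\langle G-I_J,X^\circ\rangle\ge-O(\delta^{-7})$. Therefore
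$$\langle DHD,Y^\circ\rangle=\langle I_0+I_T,X^\circ\rangle-\langle G-I_J,X^\circ\rangle\le O(\delta^{-7}).$$
Since $Y^\circ\succ0$, we get $DHD=O(\delta^{-7})$. So every entry of $H$ in a row or column of $J$ is $O(\delta^{12})$. All other entries of $G$ vanish, except $G_{00}$.

(b) Monotonicity of the subdifferential gives $\langle G-G(\theta'),\mathcal P(X-X(\theta'))\rangle\ge0$. The second factor is $O(\delta^{-7})$. By (a), the first is $-\delta^2(\hat\sigma(G)-\sigma(\theta'))I_0+O(\delta^{12})$. Divide by $\delta^2$.

(c) Apply (b) and Lemma 5(d) with $\theta'$ arbitrarily close to $\theta$ on either side. This gives $X_{00}\to1/(1-\theta)$. By (a), $G\to I_0+I_J$. So (1.4) eventually gives $X\succeq0$ and $HX=0$.

Put $Y=D^{-1}XD^{-1}$ and $S=\delta^{-2}DHD$. Then
$$Y,S\succeq0,\qquad SY=0,\qquad S-I_T\in\mathcal L,\qquad\mathcal PY\to\mathcal PY(\theta).$$
With $Y^\circ$ now taken at $\theta$,
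$$\langle S,Y^\circ\rangle+\langle I_T,Y\rangle=\langle I_T,Y^\circ\rangle+\langle S-I_T,\mathcal P(Y^\circ-Y)\rangle\le O(1)+o(\|S\|_F).$$
Hence $S$ and $\langle I_T,Y\rangle$ are bounded. The remaining diagonal entries of $Y$ are observed, so $Y$ is bounded too. By Lemma 5(a,b), the only limit point of $(Y,S)$ is $(Y(\theta),S(\theta))$.

Eventually, then, $\operatorname{rank}Y\ge\operatorname{rank}Y(\theta)$ and $\operatorname{rank}S\ge n-\operatorname{rank}Y(\theta)$. Since $SY=0$, both are equalities. ∎

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $16\le r\le n/2$ and $\bar\mu>0$. There are a matrix $M\in\mathbb R^{n\times n}$ of rank $r$, a set $\Omega$ of entries, and an integer*
$$\nu\ge\max\{2^{\lfloor(n-r-4)/6\rfloor},\ 2^{cnr/\log r}\}$$
*such that the following hold when $\mathcal A$ samples $\Omega$ and $b=\mathcal A(M)$.*

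*(i) $M$ is the unique solution of (1.1).*

*(ii) Every Bregman sequence (1.3) with $\mu=\bar\mu$ converges to $M$, and there are indices $k_0<\dots<k_\nu$ at which its rank alternates between $r$ and $r+1$.*

*(iii) There are $\mu_0>\dots>\mu_\nu>0$ at which (1.2) has a unique solution, and the ranks of these solutions alternate between $r$ and $r+1$.*

*If $\mathcal A$ may instead be any linear map with $\mathcal A\mathcal A^*=I$, one can take $\nu\ge2^{cnr}$.*

*Proof.* We first prove (i)–(iii) for the construction above, and then count dimensions. Let $\mathcal A$ give orthonormal coordinates on $\mathcal L$, so that $\mathcal A^*\mathcal A=\mathcal P$. In the entrywise case we take $\mathcal A$ to be entry sampling. Multiplying $M$ and $\mu$ by the same positive number rescales all solutions, so it suffices to treat $\bar\mu=\delta^{-6}$. Throughout, $\delta$ is sufficiently small.

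**Part (i).** The subgradient $G(\bar\theta)\in\mathcal L$ shows that $M$ is optimal, and it is then a subgradient at every solution. Uniqueness follows from (1.4) and Lemma 5(b).

**Part (ii).** Let $\mu=\delta^{-6}$ and $G^k=\mathcal A^*(b^k-\mathcal A(X^k))/\mu$. Then $G^0=0$, and for $k\ge1$,
$$G^k\in\mathcal L\cap\partial\|X^k\|_*,\qquad\mu(G^k-G^{k-1})=\mathcal P(M-X^k).\tag{5.1}$$
By strict convexity of the squared norm, all solutions of a subproblem have the same image under $\mathcal A$. By induction, $G^k$ does not depend on the solutions selected, and it is symmetric because the subproblems are invariant under transposition. Since $\|G^k\|_F\le\sqrt n$, the pairs $(X^k,G^k)$ with $k\ge1$ are admissible.

If $G'\in\mathcal L$ and $\|G'\|_2\le1$, then $\langle G^k-G',X^k\rangle\ge0$. By (5.1),
$$\mu\langle G^k-G',G^k-G^{k-1}\rangle\le\langle G^k-G',M\rangle.\tag{5.2}$$
Use $G'=I_J$ for $k=1$ and $G'=G^{k-1}$ for $k\ge2$, and sum. As $M\succeq0$, this gives
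$$\mu\langle G^1-I_J,G^1\rangle+\mu\sum_{k\ge2}\|G^k-G^{k-1}\|_F^2\le\langle I-I_J,M\rangle=O(1).\tag{5.3}$$
By Lemma 6(a), the first term is $\mu(G^1_{00})^2+O(\delta^6)$. So every increment of $G^k_{00}$ is $O(\delta^3)$. In other words,
$$\hat\sigma(G^0)=\delta^{-2},\qquad|\hat\sigma(G^k)-\hat\sigma(G^{k-1})|=O(\delta)\quad\text{for all }k\ge1.\tag{5.4}$$

For fixed $\delta$, (5.1) and (5.3) also give $\mathcal PX^k\to\mathcal PM$ as $k\to\infty$. Then $\|X^k\|_*=\langle G^k,X^k\rangle\le\|M\|_*+o(1)$, so $X^k\to M$ by (i).

Fix a regular $\theta'\in(\theta_\nu,\bar\theta)$. Since $X^k_{00}\to1/(1-\bar\theta)>\pi'$, Lemma 6(b) gives
$$\hat\sigma(G^k)\le\sigma(\theta')+O(\delta^3)<\sigma(\theta_\nu)\tag{5.5}$$
for large $k$. Let $k_j$ be the first index with $\hat\sigma(G^k)\le\sigma(\theta_j)$. By (5.4), $\hat\sigma(G^{k_j})=\sigma(\theta_j)+O(\delta)$. Hence $k_0<\dots<k_\nu$, and Lemma 6(c) gives $\operatorname{rank}X^{k_j}=\operatorname{rank}Y(\theta_j)$. That lemma applies to arbitrary sequences of admissible pairs, so one sufficiently small $\delta$ works for all selections of solutions.

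**Part (iii).** For $0<\mu\le\delta^{-6}$, let $X_\mu$ solve (1.2), and put $G_\mu=\mathcal P(M-X_\mu)/\mu$. As above, this pair is admissible. Inequality (5.2) with $k=1$ says that $G_\mu$ is the projection of $\mathcal PM/\mu$ onto $\{G\in\mathcal L:\|G\|_2\le1\}$. Thus $G_\mu$ is continuous in $\mu$.

At $\mu=\delta^{-6}$, (5.4) gives $\hat\sigma(G_\mu)>\sigma(\theta_0)$. As $\mu\to0$ we have $\mathcal PX_\mu\to\mathcal PM$, so (5.5) holds for $G_\mu$. The intermediate value theorem gives $\mu_0>\dots>\mu_\nu$ with $\hat\sigma(G_{\mu_j})=\sigma(\theta_j)$. By Lemma 6(c), every solution at $\mu_j$ has the rank of $Y(\theta_j)$.

By (1.4), these solutions form a compact affine section of the positive semidefinite cone. If there were two, the line through them would leave the section at a matrix of smaller rank. So the solution is unique.

**Dimensions.** Start from a module of size $d\times s$ and depth $\ell$ with $4d+4\le r$. Take $m=\lfloor(n-r-4)/(2s)\rfloor$ in Lemma 4, and append zero rows until there are $r-4$. The resulting matrices have order $r+2(ms+2)\le n$, and $\nu=2^{m\ell}$. Pad them to order $n$ with unobserved rows and columns. All solutions vanish there, since their singular vectors lie in the row and column spaces of a subgradient in $\mathcal L$.

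Lemma 1 gives $m\ell=\lfloor(n-r-4)/6\rfloor$. This proves all the stated bounds when $r$ is below any fixed constant. For larger $r$, use Lemma 3 with $h$ of order $r/\sqrt{\log r}$. Since $s\le d\le r/4$, we have $m\ge n/(4r)$, and hence $m\ell\ge cnr/\log r$. Take the better of the two constructions. For general $\mathcal A$, use Lemma 2 with $h$ of order $r$. ∎

## 6 An upper bound for continuation

We use the following case of quantifier elimination [1, Theorem 14.16]. Consider a formula over the reals with $k$ existential quantifiers, at most two free variables, and $s\ge2$ polynomials of degree at most $d\ge2$. It is equivalent to a quantifier-free formula with $(sd)^{O(k)}$ polynomials of degree $d^{O(k)}$.

To keep $k=O(nr)$, we use the optimality test for low-rank factorizations [2, 10], whose short proof we include.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $\mathcal A$, $b$ and $1\le r<n$, the set of $\mu>0$ for which (1.2) has a solution of rank at most $r$ is a union of at most $2^{Cnr}$ intervals and points.*

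*Proof.* For $U,V\in\mathbb R^{n\times k}$ put
$$F_k(\mu,U,V)=\tfrac\mu2(\|U\|_F^2+\|V\|_F^2)+\tfrac12\|\mathcal A(UV^\top)-b\|_2^2.$$
Its minimum $\varphi_k(\mu)$ is attained, and equals the minimum of (1.2) over matrices of rank at most $k$.

We claim that (1.2) has a solution of rank at most $r$ if and only if $\varphi_r(\mu)=\varphi_{r+1}(\mu)$. Necessity is clear. For sufficiency, let $(U,V)$ minimize $F_r$, and put $G=\mathcal A^*(b-\mathcal A(UV^\top))/\mu$. Stationarity gives $GV=U$ and $G^\top U=V$, so
$$\langle G,UV^\top\rangle=\|U\|_F^2=\|V\|_F^2\ge\|UV^\top\|_*.$$
For unit vectors $u,v$, appending the columns $\sqrt t\,u$ and $\sqrt t\,v$ changes the objective by $\mu t(1-u^\top Gv)+O(t^2)$. This is nonnegative, so $\|G\|_2\le1$. Hence $G\in\partial\|UV^\top\|_*$, which proves the claim.

The set
$$\mathcal E_k=\{(\mu,v):\ \mu>0,\ \exists U,V\ \ F_k(\mu,U,V)\le v\}$$
is defined with $2nk$ quantifiers and degree 4. So $\mathcal E_{r+1}\setminus\mathcal E_r$ is described by $2^{O(nr)}$ polynomials of degree $2^{O(nr)}$. Eliminating $v$ describes $\{\mu>0:\varphi_{r+1}(\mu)<\varphi_r(\mu)\}$ by univariate polynomials with bounds of the same form. The nonzero ones have $2^{O(nr)}$ roots in total, and membership is constant between consecutive roots. ∎

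## 7 Vertices of spectrahedral shadows

A convex body has a *semidefinite lift of size $m$* if it is a linear image of the solution set of an $m\times m$ linear matrix inequality. A *vertex* is a point whose normal cone has full dimension. The following answers the question on vertices in [4, Section 5].

**Theorem 3.** *For every $h\ge2$ there is a planar convex body with a semidefinite lift of size $O(h)$ and at least $2^{h^2}$ vertices.*

*Proof.* Apply Lemma 4 with $m=1$ and small $\varepsilon$ to the module of Lemma 2. Write $Q(\theta)=Q_0+Z(\theta)$. For $|\theta|\le\alpha$, let $v(\theta)$ be the minimum of $\operatorname{Tr}W+\varepsilon|\zeta-\zeta_*|$ subject to
$$Q\in Q_0+\mathcal F,\qquad\begin{pmatrix}I&Q\\Q^\top&W\end{pmatrix}\succeq0,\qquad W_{ab}=(Q(\theta)^\top Q(\theta))_{ab}\quad(ab\in E).$$
The right sides of these equations are affine in $\theta$.

Fix $\theta$, and let $\varsigma$ be the sign of $\zeta(\theta)-\zeta_*$. Since $D\Phi(Z(\theta))$ is invertible and $Q_0\perp\mathcal F$, there is a symmetric $\Lambda=I+O(\varepsilon)$, with $\Lambda-I$ supported on $E$, such that
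$$\psi(Q)=\langle\Lambda,Q^\top Q\rangle+\varepsilon\varsigma(\zeta-\zeta_*)$$
is stationary on $Q_0+\mathcal F$ at $Q(\theta)$. As $\Lambda\succ0$, this point minimizes $\psi$.

On the feasible set, $\langle\Lambda-I,W\rangle$ is constant, and the objective is at least $\psi(Q)-\langle\Lambda-I,W\rangle$. Equality holds at $Q=Q(\theta)$, $W=Q^\top Q$. Hence
$$v(\theta)=\|Q(\theta)\|_F^2+\varepsilon|\zeta(\theta)-\zeta_*|.$$
This function has a corner at each simple zero of $\zeta-\zeta_*$. The body $\{(\theta,u):|\theta|\le\alpha,\ v(\theta)\le u\le1+\max v\}$ therefore has at least $2^{h^2}$ vertices. The displayed constraints and five scalar inequalities give its lift. ∎

## 8 Conclusions and discussion

Exact recovery, bounded target rank and entrywise sampling together do not prevent exponentially many rank changes in either outer loop of [8]. For continuation, the worst-case number of crossings of rank $r$, with $16\le r\le n/2$, is $2^{\Theta(nr)}$ for general measurements. For matrix completion we have determined the exponent up to a factor $\log r$, which comes only from the routing in Lemma 3.

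The results concern exact ranks of exactly solved subproblems. Our data involve scales that are doubly exponential in the depth $N$, and the singular value that appears and disappears is tiny relative to $\|M\|_2$. They therefore give no bound on the running time of FPCA in floating point, and they do not conflict with its observed behavior on random problems. We have not proved an upper bound for the Bregman iteration. We also leave open whether the factor $\log r$ can be removed, and whether data of polynomial bit length give the same lower bounds.
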